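# A Short Proof of Linear Speedup for Drift-Corrected Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ou and Shi (2026) showed that their federated multi-objective algorithm DREAM approaches Pareto stationarity at the rate $\mathcal O(1/\sqrt{NT})$ on non-convex problems, with $N$ clients and $T$ rounds. Their proof develops and unrolls coupled round-by-round recursions for client drift and gradient estimation error. We give a shorter, self-contained proof that measures each error once, in a root-mean-square norm over the whole run. The theorem then reduces to three inequalities between three numbers. The argument covers both weight updates, every task correction matrix, and the full original range of step sizes, under the original assumptions. It also removes the $\mathcal O(\rho)$ regularization term from the bound, and improves the conflict-avoidant distance rate of Step-Update from $\mathcal O(T^{-2/5})$ to $\mathcal O(1/\sqrt{NT})$.

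## 1. Introduction

A model trained for several purposes usually cannot minimize all of its losses at once. **Multi-Objective Optimization** (MOO) therefore looks for a **Pareto stationary point**, where some convex combination of the gradients vanishes. The **Multiple-Gradient Descent Algorithm** (MGDA) of Désidéri (2012) steps against the shortest such combination. Its weights depend non-linearly on the gradients, so even unbiased gradient estimates can produce a biased step.

**Federated Multi-Objective Learning** (FMOL) adds a second error, since clients evaluate gradients at local models that drift away from the server's model. DREAM (Zhou et al., 2026) treats the two errors with momentum and control variates. The main guarantee for it, Theorem 4.8 of that paper, is a non-convex convergence bound that gives linear speedup in $N$. Most of the work in its proof comes from a feedback loop: drift degrades the gradient estimate, and the estimate drives the next round's drift.

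We show that this loop need not be followed round by round. This paper makes three contributions.

**One Norm for the Whole Run.** Averaging, centering and delaying by one round are non-expansive in a root-mean-square norm over all indices. Triangle inequalities then give linear bounds on both errors. We need no tuned Young inequalities, no recursion over local steps, and no separate estimates for the first round.

**One Descent Argument for Both Weight Updates.** Comparing the task weights with the uniform vector eliminates the regularizer. The two updates are distinguished in a single short lemma.

**The Full Theorem, Strengthened.** We recover Theorem 4.8 and Corollary 4.9 of Zhou et al. (2026) under weaker step size conditions and without the $\mathcal O(\rho)$ term. Their Theorem 4.11, on the Conflict-Avoidant (CA) distance, follows in one more line. Their separate result for strongly convex objectives is not considered here.

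## 2. Related Work

In centralized stochastic MOO, MoCo (Fernando et al., 2023) reduces the bias of MGDA by averaging gradients over time. MoDo (Chen et al., 2024) uses double sampling and a projected weight step, analyzed by telescoping the distance to a fixed weight vector. Zhou et al. (2026) use that telescoping, as do we. Chen (2026) gives a short analysis for exact, unregularized weights, bounding the stationarity measure by the length of the computed direction plus the estimation error. Our proof ends with the same bound. Chayti et al. (2026) observe, for entropic weight updates, that regularization costs nothing against the uniform comparator. They also obtain the average CA distance from a stationarity bound by the triangle inequality. Lemma C.1 and Corollary 4.7 apply these two observations to DREAM.

In the federated setting, FSMGDA (Yang et al., 2023) and FedCMOO (Askin et al., 2025) precede DREAM. For each task, DREAM's client step is that of SCAFFOLD-M (Cheng et al., 2024), which adds momentum to SCAFFOLD (Karimireddy et al., 2020). Zhao et al. (2026) obtain a faster rate for a different, variance-reduced method under sample-wise smoothness, again through per-round recursions. We know of no proof of the DREAM theorem other than the original.

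Our tools are standard. Closing a feedback loop with norms of whole trajectories is the small-gain method (Zames, 1966), used in distributed optimization by Nedić et al. (2017). The splitting of a momentum error into initialization, noise and movement appears in Cutkosky and Mehta (2020). Our contribution is to combine these tools with the centering identity (13), so that the entire client analysis becomes two linear inequalities.

## 3. Algorithm Formulation

There are $S$ tasks and $N$ clients. As in the original theorem, every client takes part in every task. Write
$$f_s=\frac1N\sum_{i=1}^N f_{s,i},\qquad \mathbf F=[f_1,\dots,f_S],\qquad \nabla\mathbf F=[\nabla f_1,\dots,\nabla f_S]\in\mathbb R^{p\times S}.$$
Let $\boldsymbol\omega\subset\mathbb R^S$ be the probability simplex, $u=\mathbf 1/S$ its center, and $\mathbf A\in\mathbb R^{S\times S}$ the task correction matrix. Stationarity is measured by
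$$R(x)=\min_{\lambda\in\boldsymbol\omega}\|\nabla\mathbf F(x)\mathbf A^\top\lambda\|, \tag{1}$$
and $\lambda_0^*(x)$ denotes a minimizer. Zhou et al. take $\mathbf A$ nonnegative with positive row sums. Our proof works for any real $\mathbf A$.

**Client-Side Local Updates.** Fix $x^0\in\mathbb R^p$, $\gamma\in(0,1]$ and $\eta_l,\eta_g,\eta_\lambda,\rho>0$, and set $m_s^{-1}=h_{s,i}^0=0$. In round $t=0,\dots,T-1$, client $i$ starts from $x_{s,i}^{t,0}=x^t$. For $k=0,\dots,K-1$, it draws a stochastic gradient $g_{s,i}^{t,k}$ of $f_{s,i}$ at $x_{s,i}^{t,k}$ and sets
$$v_{s,i}^{t,k}=h_{s,i}^t+\gamma g_{s,i}^{t,k}+(1-\gamma)m_s^{t-1},\qquad x_{s,i}^{t,k+1}=x_{s,i}^{t,k}-\eta_l v_{s,i}^{t,k}. \tag{2}$$
The local updates, their aggregate and the new control variates are
$$\Delta_{s,i}^t=\frac1K\sum_k v_{s,i}^{t,k},\qquad m_s^t=\frac1N\sum_i\Delta_{s,i}^t,\qquad h_{s,i}^{t+1}=h_{s,i}^t+m_s^t-\Delta_{s,i}^t. \tag{3}$$

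**Server-Side Weights and Global Update.** The server computes
$$Y^t=[m_1^t,\dots,m_S^t]\mathbf A^\top,\qquad d^t=Y^t\lambda^t,\qquad x^{t+1}=x^t-\eta_g d^t. \tag{4}$$
Under **Exact-Update**, the weights are
$$\lambda^t=\arg\min_{\lambda\in\boldsymbol\omega}\ \tfrac12\|Y^t\lambda\|^2+\tfrac\rho2\|\lambda\|^2. \tag{5}$$
Under **Step-Update**, they start at any $\lambda^0\in\boldsymbol\omega$ and follow
$$\lambda^{t+1}=\Pi_{\boldsymbol\omega}\big(\lambda^t-\eta_\lambda[(Y^t)^\top d^t+\rho\lambda^t]\big). \tag{6}$$
We put $\mathbb I_{step}=0$ for (5) and $\mathbb I_{step}=1$ for (6).

This is Algorithm 1 of Zhou et al. (2026) with shifted indices: our $m_s^t,\lambda^t,d^t$ are their $\bar\Delta_s^{t+1},\boldsymbol\lambda_\rho^{t+1},d^{t+1}$.

## 4. Theoretical Analysis

We use the hypotheses of the original theorem.

**Assumption 4.1** (Smoothness and Lower Bound)**.** Every $\nabla f_{s,i}$ is $L$-Lipschitz, and $\Phi(x)=\mathbf F(x)\mathbf A^\top u$ is bounded below.

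**Assumption 4.2** (Stochastic Gradients)**.** Conditionally on the history before step $(t,k)$, the noises $\xi_{s,i}^{t,k}=g_{s,i}^{t,k}-\nabla f_{s,i}(x_{s,i}^{t,k})$ have mean zero and second moment at most $\sigma^2$, and are independent across clients.

**Assumption 4.3** (Bounded Gradients)**.** $\|\nabla f_s(x)\|\le G$ for all $s$ and $x$.

**Assumption 4.4** (For Step-Update Only)**.** $\|\nabla f_{s,i}(x)-\nabla f_s(x)\|\le\sigma_D$ for all $s,i,x$, and $\|\xi_{s,i}^{t,k}\|\le\sigma_G$ almost surely. We write $M=G+\sigma_D+\sigma_G$.

Independent sampling is implicit in the original, where it supplies the factor $1/(NK)$ in the variance. The bounds below involve the following constants:
$$\alpha=\sqrt S\,\|\mathbf A\|_2,\qquad a=\eta_lKL,\qquad H^2=\frac1{SN}\sum_{s,i}\|\nabla f_{s,i}(x^0)\|^2,$$
$$n=\sqrt{\frac{\gamma\sigma^2}{NK}+\frac{G^2}{\gamma T}},\qquad W=G+2\gamma\sigma+\frac{\gamma H}{\sqrt T},\qquad Q=\frac{\Phi(x^0)-\inf\Phi}{\eta_gT}+\frac{\mathbb I_{step}}{\eta_\lambda T}.$$

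**Coupled Errors.** For an array of random vectors $z=(z_{s,i}^{t,k})$ with $0\le t<T$ and $0\le k<K$, define
$$[\![z]\!]^2=\frac1{TKSN}\sum_{t,k,s,i}\mathbb E\|z_{s,i}^{t,k}\|^2.$$
An array that lacks an index is treated as constant in that index. With $e_s^t=m_s^t-\nabla f_s(x^t)$, the estimation error, the scaled drift and the size of the server direction are
$$\mathcal E=[\![e]\!],\qquad \mathcal C=L\,[\![x_{s,i}^{t,k}-x^t]\!],\qquad \mathcal D=[\![d]\!].$$
Abbreviate $\theta=\eta_gL\mathcal D/\gamma$. The proof consists of establishing and solving the system
$$\mathcal E\le \mathcal C+(1-\gamma)\theta+n, \tag{7a}$$
$$\mathcal C\le a\,(\mathcal E+2\mathcal C+\gamma\theta+W), \tag{7b}$$
$$\tfrac12\mathcal D^2\le Q+\alpha\,\mathcal E\mathcal D. \tag{7c}$$

### Main Convergence Results

**Theorem 4.5** (General Non-Convex Convergence)**.** *Suppose that Assumptions 4.1–4.3 hold and*
$$5\eta_lKL\le1,\qquad 4\alpha\eta_gL\le\gamma. \tag{8a}$$
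*For Step-Update, suppose also that Assumption 4.4 holds and*
$$4\eta_\lambda\rho\le1,\qquad 2\eta_\lambda\alpha^2M^2\le1. \tag{8b}$$
*Then, with $\Gamma=4\sqrt Q+18\alpha n+30\alpha aW$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,R(x^t)^2\le\Gamma^2,\qquad \frac1T\sum_{t=0}^{T-1}\mathbb E\|d^t\|^2\le\Gamma^2. \tag{9}$$
*In particular,*
$$\min_{0\le t<T}\mathbb E\,R(x^t)^2\le\mathcal O\Big(\frac1{\eta_gT}+\frac1{\gamma T}+\frac{\gamma^2\eta_l^2}{T}\Big)+\mathcal O\Big(\gamma^2\eta_l^2\sigma^2+\eta_l^2G^2+\frac{\gamma\sigma^2}{NK}\Big)+\mathbb I_{step}\,\mathcal O\Big(\frac1{\eta_\lambda T}\Big). \tag{10}$$

This contains Theorem 4.8 of Zhou et al. (2026). Their step size conditions, stated in their Theorem E.1, are
$$48a^2\le\min\Big\{\frac1{4\gamma^2},\frac1{1-\gamma}\Big\},\qquad 24\alpha^2\eta_g^2L^2\le\Big[1-2\eta_gL\|\mathbf A\|_\infty-\mathbb I_{step}\big(4\eta_\lambda\rho+2\eta_\lambda\alpha^2M^2\big)\Big]\gamma^2.$$
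The minimum is at most $5/3$, by its first entry when $\gamma\ge2/5$ and by its second otherwise. Hence $a^2\le5/144<1/25$. The bracket must lie in $[0,1]$, which gives the rest of (8a) and (8b).

Their bound is (10) with $\gamma$ in place of $\gamma^2$, $N$ in place of $NK$, and an added $\mathcal O(\rho)$, so (10) implies it. In both proofs the hidden constants depend on $S,K,L,\mathbf A,G$ and the initial data, including $H$. We have not optimized the numerical factors.

**Corollary 4.6** (Linear Speedup)**.** *In Theorem 4.5, let $T\ge N$, $\gamma=\Theta(\sqrt{N/T})$, $\eta_g=\Theta(\sqrt{N/T})$, $\eta_l=\Theta(T^{-1/2})$ and $\eta_\lambda=\Theta(1)$. Then $\Gamma^2=\mathcal O(1/\sqrt{NT})$.*

The original corollary takes $\rho=\Theta(1/\sqrt{NT})$. Here $\rho$ may also stay constant.

**Corollary 4.7** (CA Direction Distance)**.** *Under the hypotheses of Theorem 4.5,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathbf F(x^t)\mathbf A^\top\lambda_0^*(x^t)-d^t\|^2\le4\Gamma^2.$$

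The original Step-Update bound has an extra term $\eta_g^2/(\eta_\lambda^2\rho^2)$, which leads to the rate $\mathcal O(T^{-2/5})$. Corollary 4.7 gives $\mathcal O(1/\sqrt{NT})$ for both updates. It holds because both vectors are small on average, and makes no claim about the angle between them.

## 5. Conclusion

Measured over the whole run, DREAM's drift and estimation error satisfy two linear inequalities. One descent inequality closes the system and proves the non-convex theorem for both weight updates, with no regularization floor. The appendices contain the complete proof and rely on no result from the works cited.

## A. Algorithm Reformulation and Preliminaries

In Appendices A and B we omit the task index $s$. The norm still averages over it.

**The Norm.** Since $[\![\cdot]\!]$ is an $L^2$ norm, it obeys the triangle and Cauchy–Schwarz inequalities. A bar denotes the average over $(i,k)$. A superscript minus denotes delay by one round: $(z^-)^t=z^{t-1}$ for $t\ge1$, and $(z^-)^0=0$.

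Averaging over some indices and subtracting such an average are orthogonal projections. Delay only drops the last round from the sum. *None of these three operations increases the norm.*

The gradients grow at most linearly, the noise has finite variance, and the weights are bounded. All iterates are therefore square integrable, so $\mathcal E,\mathcal C,\mathcal D$ are finite.

**Three Perturbations.** Define $b$ and $z$ by
$$g_i^{t,k}=\nabla f_i(x^t)+b_i^{t,k}+\xi_i^{t,k},\qquad z_i^t=\nabla f_i(x^t)-\nabla f_i(x^{t-1})\ \ (t\ge1),\qquad z_i^0=0.$$
Thus $b_i^{t,k}=\nabla f_i(x_i^{t,k})-\nabla f_i(x^t)$. Assumptions 4.1 and 4.2, together with $x^t-x^{t-1}=-\eta_gd^{t-1}$, give
$$[\![b]\!]\le\mathcal C,\qquad [\![\xi]\!]\le\sigma,\qquad [\![z]\!]\le\eta_gL\mathcal D=\gamma\theta. \tag{11}$$
By Assumption 4.2, noises with distinct $(t,k,i)$ are orthogonal in $L^2$. Hence the $\bar\xi^t$ have mean zero, are pairwise orthogonal, and satisfy $\mathbb E\|\bar\xi^t\|^2\le\sigma^2/(NK)$.

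**Two Identities.** By (3), $\sum_ih_i^t$ keeps its initial value $0$. Averaging (2) therefore gives
$$m^t=(1-\gamma)m^{t-1}+\gamma\bar g^t. \tag{12}$$
Let $c_i^t=\frac1K\sum_kg_i^{t,k}$. Then $\Delta_i^t=h_i^t+\gamma c_i^t+(1-\gamma)m^{t-1}$, so (3) and (12) give $h_i^{t+1}=\gamma(\bar g^t-c_i^t)$. Since $v-m=h+\gamma(g-\bar g)$ and $\bar c=\bar g$, we obtain the centering identity
$$v=m+\gamma(\psi-\bar\psi),\qquad\text{where }\psi=g-c^-. \tag{13}$$
It holds at $t=0$ as well, because $h$ and $c^-$ both vanish there.

## B. Analysis of Gradient Estimation Error and Client Drift

The next two lemmas use Assumptions 4.1–4.3 and hold for all step sizes.

**Lemma B.1** (Estimation Error)**.** $\mathcal E\le\mathcal C+(1-\gamma)\theta+n$.

*Proof.* Subtracting $\nabla f(x^t)$ from (12) gives
$$e^0=-(1-\gamma)\nabla f(x^0)+\gamma(\bar b^0+\bar\xi^0),\qquad e^t=(1-\gamma)(e^{t-1}-\bar z^t)+\gamma(\bar b^t+\bar\xi^t)\quad(t\ge1).$$
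The part of $e$ due to noise and initialization is
$$y^t=\gamma\sum_{j=0}^t(1-\gamma)^{t-j}\bar\xi^j-(1-\gamma)^{t+1}\nabla f(x^0).$$
By orthogonality, $\mathbb E\|y^t\|^2\le\gamma\sigma^2/(NK)+(1-\gamma)^tG^2$, so $[\![y]\!]\le n$. The remainder $\tilde e=e-y$ satisfies
$$\tilde e=(1-\gamma)(\tilde e^{\,-}-\bar z)+\gamma\bar b.$$
Taking norms and using (11), we get $[\![\tilde e]\!]\le(1-\gamma)([\![\tilde e]\!]+\gamma\theta)+\gamma\mathcal C$. That is, $[\![\tilde e]\!]\le(1-\gamma)\theta+\mathcal C$. Adding the bounds for $y$ and $\tilde e$ proves the claim. $\square$

**Lemma B.2** (Client Drift)**.** $\mathcal C\le a(\mathcal E+2\mathcal C+\gamma\theta+W)$.

*Proof.* By (2) and Cauchy–Schwarz, $\|x_i^{t,k}-x^t\|^2\le\eta_l^2K\sum_{j<K}\|v_i^{t,j}\|^2$. Hence $\mathcal C\le a[\![v]\!]$. By (13),
$$[\![v]\!]\le[\![m]\!]+\gamma[\![\psi]\!]\le G+\mathcal E+\gamma[\![\psi]\!].$$
The definitions of $\psi$, $b$ and $z$ give
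$$\psi=(b+\xi)-\Big(\frac1K\sum_k(b+\xi)\Big)^{-}+z+\mathbf 1_{\{t=0\}}\nabla f_i(x^0).$$
So (11) yields $[\![\psi]\!]\le2(\mathcal C+\sigma)+\gamma\theta+H/\sqrt T$. Substitute this and use $\gamma\le1$. $\square$

After the first round, the local gradients enter $\psi$ only through differences. This is why these lemmas need no bound on heterogeneity.

## C. Descent Direction Analysis

From here on we assume the hypotheses of Theorem 4.5. Put $q^t=(Y^t)^\top d^t$ and $w^t=\lambda^t-u$. Since $w^t$ is orthogonal to $u$, we have $\langle\lambda^t,w^t\rangle=\|w^t\|^2\le\|\lambda^t\|^2\le1$.

**Lemma C.1** (Comparison with Uniform Weights)**.** *Almost surely,*
$$\sum_{t<T}\langle q^t,w^t\rangle\le\frac{\mathbb I_{step}}{\eta_\lambda}+\frac13\sum_{t<T}\|d^t\|^2.$$

*Proof.* **Exact-Update.** First-order optimality in (5) gives $\langle q^t+\rho\lambda^t,\lambda^t-u\rangle\le0$. Hence $\langle q^t,w^t\rangle\le-\rho\|w^t\|^2\le0$.

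**Step-Update.** Every stochastic gradient has norm at most $M$, and by (12) so does every $m_s^t$. Hence $\|q^t\|\le\alpha M\|d^t\|$.

The simplex lies in a hyperplane normal to $u$, so adding $\eta_\lambda\rho u$ to the argument of $\Pi_{\boldsymbol\omega}$ in (6) does not change its value. The projection is non-expansive and fixes $u$. With (8b), this gives
$$\|w^{t+1}\|^2\le\|(1-\eta_\lambda\rho)w^t-\eta_\lambda q^t\|^2\le\|w^t\|^2-2\eta_\lambda(1-\eta_\lambda\rho)\langle q^t,w^t\rangle+\frac{\eta_\lambda}2\|d^t\|^2.$$
Sum over $t$, use $\|w^0\|^2\le1$, and divide by $2\eta_\lambda(1-\eta_\lambda\rho)\ge\frac32\eta_\lambda$. $\square$

Let $Z^t=Y^t-\nabla\mathbf F(x^t)\mathbf A^\top=[e_1^t,\dots,e_S^t]\mathbf A^\top$. For every $\mu\in\boldsymbol\omega$ we have $\|Z^t\mu\|^2\le\|\mathbf A\|_2^2\sum_s\|e_s^t\|^2$. Therefore
$$[\![Z^tu]\!]\le\alpha\mathcal E,\qquad[\![Z^t\lambda^t]\!]\le\alpha\mathcal E. \tag{14}$$

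**Proposition C.2** (Descent)**.** $\frac12\mathcal D^2\le Q+\alpha\mathcal E\mathcal D$.

*Proof.* Since $\|\mathbf A^\top u\|_1\le\alpha$, the function $\Phi$ is $\alpha L$-smooth, and (8a) gives $\alpha L\eta_g/2\le1/8$. Also $\nabla\Phi(x^t)=Y^tu-Z^tu=d^t-Y^tw^t-Z^tu$. Thus
$$\frac{\Phi(x^t)-\Phi(x^{t+1})}{\eta_g}\ge\langle\nabla\Phi(x^t),d^t\rangle-\frac18\|d^t\|^2=\frac78\|d^t\|^2-\langle q^t,w^t\rangle-\langle Z^tu,d^t\rangle.$$
Average over $t$, apply Lemma C.1, and take expectations. By Cauchy–Schwarz and (14), the last inner product contributes at most $\alpha\mathcal E\mathcal D$. The claim follows because $\frac78-\frac13\ge\frac12$. $\square$

## D. Convergence Analysis in the Non-Convex Setting

*Proof of Theorem 4.5.* Lemmas B.1 and B.2 and Proposition C.2 establish (7a)–(7c). Substituting (7a) into (7b) gives $\mathcal C\le a(3\mathcal C+\theta+n+W)$. Since $a\le1/5$,
$$\mathcal C\le\tfrac12(\theta+n)+\tfrac52aW.$$
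By (8a), $\alpha\theta\le\mathcal D/4$. Returning to (7a), we obtain
$$\alpha\mathcal E\le\tfrac38\mathcal D+r,\qquad\text{where } r=\alpha\big(\tfrac32n+\tfrac52aW\big).$$
Now (7c) gives $\mathcal D^2\le8Q+8r\mathcal D$, so
$$\mathcal D\le\sqrt{8Q}+8r\le4\sqrt Q+12r=\Gamma.$$
Finally, taking $\lambda=\lambda^t$ in (1) gives $R(x^t)\le\|d^t\|+\|Z^t\lambda^t\|$. By (14),
$$[\![R(x^t)]\!]\le\mathcal D+\alpha\mathcal E\le\tfrac{11}8\mathcal D+r\le\tfrac{11}{8}\sqrt{8Q}+12r\le\Gamma.$$
This proves (9). The bound (10) follows because a minimum is at most an average and
$$\Gamma^2=\mathcal O\Big(Q+\alpha^2n^2+\alpha^2a^2\big(G^2+\gamma^2\sigma^2+\gamma^2H^2/T\big)\Big).\qquad\square$$

*Proof of Corollary 4.6.* The terms $1/(\eta_gT)$, $1/(\gamma T)$ and $\gamma/N$ are $\Theta(1/\sqrt{NT})$. All other terms in the last display are $\mathcal O(1/T)$, and $1/T\le1/\sqrt{NT}$. $\square$

*Proof of Corollary 4.7.* The vector $\nabla\mathbf F(x^t)\mathbf A^\top\lambda_0^*(x^t)$ has length $R(x^t)$. Its distance from $d^t$ in the norm $[\![\cdot]\!]$ is therefore at most $[\![R(x^t)]\!]+\mathcal D\le2\Gamma$. $\square$
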